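\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Ext}{Ext}

\title{Exact Reduction of Controlled Invariant Sets for Linear Systems with Preview Longer Than the Input Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the maximal robust controlled invariant set of an $n$-dimensional discrete-time linear system with bounded polytopic constraints, a constant input delay $\tau$ and a $p$-step disturbance preview. Liu, Yang and Ozay reduced its computation to an iteration in $\R^n$ when $p\le\tau$, and asked whether this can be done when $p>\tau$. We first give an exact reduction for every $p>\tau$. It iterates on one subset of $\R^n$ if $p\le\tau+2$, and on $v^{p-\tau-2}$ coupled subsets otherwise, where $v$ is the number of vertices of the previewed disturbance set. As usual, the iteration may converge only in the limit. We then show that exponential growth is unavoidable in the worst case. For each $v\ge2$, there is one fixed system for which every exact description of the maximal set by convex constraints of bounded dimension needs $v^{\Omega(p-\tau)}$ constraints. This holds even when the convex sets are arbitrary and auxiliary variables are allowed. For that system, the reduction is optimal up to a constant factor in the exponent.
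\end{abstract}

\section{Introduction}

A safety supervisor in a vehicle acts through actuators that respond late, but it often sees disturbances, such as the road curvature, well before they arrive. The states from which it can enforce safety forever form the maximal robust controlled invariant set (RCIS) \cite{bertsekas,blanchini}. Delay and preview can both be handled by storing the pending inputs and the previewed disturbances in the state. However, each stored step raises the dimension of the polytopes that the invariant set algorithm has to project.

Liu, Yang and Ozay \cite{lyo} removed this difficulty when the preview time $p$ does not exceed the delay $\tau$. Using a predictor in the spirit of \cite{artstein}, they recovered the maximal RCIS from a single invariant set in the original state space $\R^n$. They left open whether iterations in $\R^n$ suffice for $p>\tau$. This is the relevant case whenever the sensing horizon is longer than the actuator latency. It is also different in nature, since some previewed disturbances now lie beyond the predicted state.

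Several later works address long preview. The paper \cite{value} gives general inner and outer bounds, and a closed form for systems in Brunovsky form with hyperbox state constraints and unconstrained inputs. In \cite{quantify}, the outer bounds are tightened, and the projection of the maximal RCIS is shown to converge exponentially in $p$ under stabilizability and interiority assumptions. Its authors report that they could not find a formula giving the maximal RCIS with preview from the one without. Barrier functions for continuous-time systems with delay and preview are developed in \cite{pati}, without aiming at maximality. On the negative side, verifying control invariance of a polytope is coNP-complete \cite{villanueva}, but this does not tell how the cost grows with $p$ for a fixed plant. To our knowledge, neither a general exact reduction for $p>\tau$ nor a lower bound on its size has been published.

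The contributions of this paper are the following:
\begin{itemize}
\item For bounded polytopic constraints and every $p>\tau$, we recover the maximal RCIS from the limit of an iteration on $v^{\max\{p-\tau-2,0\}}$ subsets of $\R^n$, where $v$ counts the vertices of the previewed disturbance set. A non-measurable disturbance is allowed as well (Section~\ref{sec:method}).
\item For each $v\ge2$, we construct a fixed system whose maximal RCIS has no exact description with fewer than $v^{\Omega(p-\tau)}$ convex constraints of bounded dimension. No complexity-theoretic assumption is used (Section~\ref{sec:lower}).
\item We show by example that the single-set formula, valid for $p=\tau+1$ and $p=\tau+2$, can fail for $p=\tau+3$ (Section~\ref{sec:example}).
\end{itemize}

\textbf{Notation:} Polytopes are bounded. We write $K\ominus W=\{x\mid x+W\subseteq K\}$, and $\conv K$ for the convex hull. The largest absolute entry of $y$ is $|y|$, the Euclidean norm and its induced norm are $\|\cdot\|$, and $\Ball$ is the Euclidean unit ball of the appropriate dimension. Finite sequences are called words and are concatenated by juxtaposition. The first letter of a word $c$ is $c_1$, the rest is $c_{2:}$, and $c_{i:j}=c_i\cdots c_j$. The set $V^0$ contains only the empty word $\varnothing$.

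\section{Preliminaries and Problem Statement}

This section collects the facts on invariant sets that are used later and formulates the two problems we solve.

\subsection{Maximal Controlled Invariant Set}

Consider a linear system whose input and disturbance range over nonempty polytopes, the input being chosen first. A subset $C$ of a safe polytope $S$ is an \emph{RCIS within $S$} if each state in $C$ has an input for which all successors lie in $C$. The union of all such sets is the \emph{maximal RCIS}. The following facts are standard; see, e.g., \cite{blanchini,scokaert}.

\begin{proposition}\label{prop:basic}
Let $C$ be the maximal RCIS within $S$.

(i) A state is in $C$ if and only if it is in $S$ and has an input for which all successors lie in $C$.

(ii) A state is in $C$ if some causal strategy keeps its trajectory in $S$ for all vertex-valued disturbance sequences.
\end{proposition}
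\begin{proof}
Adding to $C$ a state with the property in (i) gives an RCIS, which proves the nontrivial direction of (i). For (ii), let $C'$ be the set of states visited by the strategy. Each has an input that keeps the successor in $C'$ for all vertex disturbances. Taking convex combinations, first of state-input pairs and then of disturbances, shows that $\conv C'$ is an RCIS within $S$.
\end{proof}

\subsection{Problem Statement}

We use the model of \cite{lyo}, namely
\begin{equation}\label{eq:sys}
x(t+1)=Ax(t)+Bu(t-\tau)+Fd(t)+\tilde F\tilde d(t),
\end{equation}
with safe set $X\subset\R^n$, input $u\in U\subset\R^m$, and disturbances $d\in D\subset\R^l$ and $\tilde d\in\tilde D$. All four sets are nonempty polytopes. At time $t$ the controller knows $d(t),\dots,d(t+p-1)$, while $\tilde d(t)$ is non-measurable. Let $V$ be the vertex set of $D$, and let $v$ and $\tilde v$ be the numbers of vertices of $D$ and $\tilde D$.

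The augmented system $\Sigma_{aug}$ has state $s=(x,u_{1:\tau},d_{1:p})$ and dynamics
\begin{equation}\label{eq:aug}
s^+=(Ax+Bu_1+Fd_1+\tilde F\tilde d,\ u_{2:\tau+1},\ d_{2:p+1}).
\end{equation}
Here $u_{\tau+1}=u\in U$ is the input, and $d_{p+1}=e\in D$ and $\tilde d$ are revealed after $u$ is chosen. We denote by $C_{max}$ the maximal RCIS of $\Sigma_{aug}$ within $S=X\times U^\tau\times D^p$.

For $p\le\tau$, Theorems 1 and 2 of \cite{lyo} express $C_{max}$ as the intersection of $S$ with $\tau+1$ linear preimages of subsets of $\R^n$. One of these subsets is the maximal RCIS of a delay-free system, and the others are explicit polytopes. From now on we assume
\[
q:=p-\tau\ge1,\qquad\text{and set}\quad r:=\max\{q-2,0\}.
\]

\begin{problem}\label{prob:1}
Obtain $C_{max}$ from an iteration on subsets of $\R^n$.
\end{problem}

To compare possible answers, we say that a set $C$ has a \emph{$(k,N)$-description} if
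\begin{equation}\label{eq:desc}
\begin{split}
C=\{z\mid\exists y:\ &L_0(z,y)=0,\\
&L_i(z,y)\in K_i,\ i=1,\dots,N\},
\end{split}
\end{equation}
where the maps $L_i$ are affine and each $K_i$ is a convex subset of a space of dimension at most $k$. The numbers of auxiliary variables and of equations are unrestricted. The sets $K_i$ need not be polyhedral, closed or computable, so any invariant set computation in $\R^k$ with a convex result is free in this model. The formulas of \cite{lyo} are descriptions with $k=\max\{n,m,l\}$ and $N=O(\tau+1)$.

\begin{problem}\label{prob:2}
For fixed $k$, determine how fast $N$ must grow with $q$, in the worst case, in a $(k,N)$-description of $C_{max}$.
\end{problem}

\section{Prediction Dynamics and Reduced Iteration}\label{sec:method}

The reduction has two steps. The first removes the delay together with $\tau$ steps of preview. It is the predictor argument of \cite{lyo}, which we include in the form needed here. The second step treats the remaining $q$ steps of preview.

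For $0\le j\le\tau$, define the predictions
\[
\widehat x_j(s)=A^jx+\sum_{i=1}^jA^{j-i}(Bu_i+Fd_i).
\]
Let $X_0=X$ and $X_{j+1}=X_j\ominus A^j\tilde F\tilde D$. Substituting \eqref{eq:aug} gives
\begin{equation}\label{eq:shift}
\widehat x_j(s^+)=\widehat x_{j+1}(s)+A^j\tilde F\tilde d,\qquad j<\tau.
\end{equation}
The same substitution shows that $\Phi(s)=(\widehat x_\tau(s),d_{\tau+1:p})$ follows the delay-free system
\[
\Sigma_{aux}:\ (x,d_{1:q})^+=(Ax+Bu+Fd_1+A^\tau\tilde F\tilde d,\ d_{2:q}\,e).
\]
Let $\widehat C$ be its maximal RCIS within $X_\tau\times D^q$. For a subset $C$ of this safe set, define
\[
\Ext(C)=\{s\in S\mid \Phi(s)\in C,\ \widehat x_j(s)\in X_j\ \forall j<\tau\}.
\]

\begin{lemma}\label{lem:delay}
If $C$ is an RCIS of $\Sigma_{aux}$ within $X_\tau\times D^q$, then $\Ext(C)$ is an RCIS of $\Sigma_{aug}$ within $S$. Moreover, $C_{max}=\Ext(\widehat C)$.
\end{lemma}
\begin{proof}
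Given $s\in\Ext(C)$, choose $u$ so that $\Phi(s^+)\in C$ for all disturbances. By \eqref{eq:shift}, $\widehat x_j(s^+)\in X_j$ for $j<\tau$. Hence $s^+\in\Ext(C)$, which proves the first claim.

Next, $\widehat x_0(s)\in X_0$ for all $s\in C_{max}$. If $\widehat x_j\in X_j$ throughout $C_{max}$ for some $j<\tau$, then invariance and \eqref{eq:shift} give $\widehat x_{j+1}\in X_{j+1}$ throughout $C_{max}$. Thus $\Phi(C_{max})$ lies in $X_\tau\times D^q$. It is an RCIS of $\Sigma_{aux}$, so it lies in $\widehat C$. Therefore $C_{max}\subseteq\Ext(\widehat C)$.
\end{proof}

The set $\widehat C$ still lives in dimension $n+ql$. To reduce it, we split the predecessor operator into two monotone operators on subsets of $\R^n$. With $W=A^\tau\tilde F\tilde D$, let
\begin{align*}
T_dK&=\{x\in X_\tau\mid Ax+Fd\in K\},\\
RK&=\{y\mid\exists u\in U:\ y+Bu+W\subseteq K\}.
\end{align*}
For $C\subseteq\R^n\times D^q$, write $C(d)=\{x\mid(x,d)\in C\}$. Then $C$ is an RCIS of $\Sigma_{aux}$ within $X_\tau\times D^q$ if and only if
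\begin{equation}\label{eq:inv}
C(d)\subseteq T_{d_1}R\bigcap_{e\in D}C(d_{2:}e)\qquad\forall d\in D^q.
\end{equation}
For $\widehat C$, equality holds by Proposition~\ref{prop:basic}(i).

Indexing sets by finite words is a known device for switched systems \cite{athanasopoulos}, and coupled invariant sets were used for previewed modes in \cite{automaton}. Here two letters of the word can be dropped. The oldest one matters only through $Ax+Fd_1$, and the newest one is quantified universally.

Accordingly, consider families $G=(G_w)_{w\in V^r}$ of subsets of $\R^n$, ordered by componentwise inclusion. For $r=0$, a family is a single set. Define
\begin{equation}\label{eq:psi}
\begin{aligned}
\Psi(G)&=R\bigcap_{e\in V}T_eG&&\text{if }q=1,\\
\Psi(G)_w&=\bigcap_{e\in V}R\,T_{(we)_1}G_{(we)_{2:}}&&\text{if }q\ge2.
\end{aligned}
\end{equation}
The first line is the classical recursion for measured disturbances \cite{blanchini}. The reduced iteration is
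\begin{equation}\label{eq:iter}
G^0_w=\R^n,\quad G^{i+1}=\Psi(G^i),\quad G^\infty_w=\bigcap_{i\ge0}G^i_w.
\end{equation}
For $i\ge1$, every $G^i_w$ is a possibly empty polytope in $\R^n$.

The previewed disturbances need not be vertices. We recover their sections by a finite scenario tree, as in min-max predictive control \cite{scokaert}. For $0\le j\le r$, $c\in D^j$ and $w\in V^{r-j}$, let
\[
E_0(\varnothing;w)=G_w,\quad
E_j(c;w)=\bigcap_{e\in V}R\,T_{c_1}E_{j-1}(c_{2:};we).
\]
Put $\Gamma_G(c)=E_r(c;\varnothing)$, and define $\widehat C_G\subseteq\R^n\times D^q$ by
\begin{equation}\label{eq:rec}
\widehat C_G(d)=
\begin{cases}
T_{d_1}G,&q=1,\\
T_{d_1}R\,T_{d_2}\Gamma_G(d_{3:q}),&q\ge2.
\end{cases}
\end{equation}
The next theorem solves Problem~\ref{prob:1}.

\begin{theorem}\label{thm:main}
For every system \eqref{eq:sys} and all $p>\tau\ge0$,
\[
C_{max}=\Ext(\widehat C_{G^\infty}),
\]
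where $G^\infty$ is the limit of the iteration \eqref{eq:iter} on $v^{\max\{p-\tau-2,0\}}$ subsets of $\R^n$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:delay}, it suffices to prove $\widehat C_{G^\infty}=\widehat C$.

First, we show that $\widehat C_G$ is an RCIS whenever the sets $G_w$ are convex and $G\subseteq\Psi(G)$. If a set-valued map $c\mapsto K(c)$ has a convex graph, then so do $c\mapsto RK(c)$ and $(d,c)\mapsto T_dK(c)$. Intersections also preserve this property, so $\Gamma_G$ has a convex graph. Any map $K$ on $D$ with a convex graph satisfies
\begin{equation}\label{eq:vert}
\bigcap_{e\in V}K(e)=\bigcap_{e\in D}K(e).
\end{equation}
For $q=1$, this gives $G\subseteq R\bigcap_{e\in D}T_eG$, and \eqref{eq:inv} follows.

Let $q\ge2$. For $0\le j<r$, $c\in D^j$, $a\in V$ and $w\in V^{r-j-1}$, we claim that
\begin{equation}\label{eq:slide}
E_j(c;aw)\subseteq E_{j+1}(ca;w).
\end{equation}
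For $j=0$, this is $G_{aw}\subseteq\Psi(G)_{aw}$. For $j\ge1$, induction gives
\begin{align*}
E_j(c;aw)&=\bigcap_{e\in V}R\,T_{c_1}E_{j-1}(c_{2:};awe)\\
&\subseteq\bigcap_{e\in V}R\,T_{c_1}E_j(c_{2:}a;we)=E_{j+1}(ca;w).
\end{align*}
Consequently, for all $c\in D^r$ and $e\in V$,
\begin{equation}\label{eq:gamma}
\Gamma_G(c)\subseteq R\,T_{(ce)_1}\Gamma_G((ce)_{2:}).
\end{equation}
Indeed, this is $G\subseteq\Psi(G)$ if $r=0$. If $r\ge1$, it follows from the definition of $E_r$ and \eqref{eq:slide} with $j=r-1$. By \eqref{eq:vert}, the inclusion \eqref{eq:gamma} extends to all $e\in D$. Taking $c=d_{3:q}$ and applying $T_{d_2}$ yields
\[
T_{d_2}\Gamma_G(d_{3:q})\subseteq\bigcap_{e\in D}\widehat C_G(d_{2:}e).
\]
Applying $T_{d_1}R$ proves \eqref{eq:inv}.

Second, we show that $G^\infty$ is such a family. By monotonicity, the sets $G^i_w$ decrease, and they are closed and convex. The operator $T_d$ commutes with intersections. The operator $R$ commutes with decreasing intersections of closed sets $K_i$: if $y\in RK_i$ for all $i$, then the sets $\{u\in U\mid y+Bu+W\subseteq K_i\}$ are nonempty, compact and nested, so they share a point. Hence $G^\infty=\Psi(G^\infty)$, and $\widehat C_{G^\infty}\subseteq\widehat C$.

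Finally, we prove the reverse inclusion. By induction on $i$, every family with $G\subseteq\Psi(G)$ lies in each $G^i$, and hence in $G^\infty$. For $c\in D^{q-1}$, put
\[
H(c)=R\bigcap_{e\in D}\widehat C(ce),
\]
so that $\widehat C(d)=T_{d_1}H(d_{2:})$. If $q=1$, the single set $H$ satisfies $H\subseteq\Psi(H)$, and we are done.

If $q\ge2$, put $\Gamma(c)=\bigcap_{e\in D}H(ce)$ for $c\in D^r$. Since $T_d$ commutes with intersections, $H(c)=R\,T_{c_1}\Gamma(c_{2:})$ for $c\in D^{q-1}$. Therefore
\begin{align}
\widehat C(d)&=T_{d_1}R\,T_{d_2}\Gamma(d_{3:q}),\label{eq:true1}\\
\Gamma(c)&\subseteq\bigcap_{e\in V}R\,T_{(ce)_1}\Gamma((ce)_{2:}).\label{eq:true2}
\end{align}
Restricting \eqref{eq:true2} to $V^r$ shows that $\Gamma(w)\subseteq G^\infty_w$. Build the sets $E_j$ from $G^\infty$. Induction on $j$, using \eqref{eq:true2}, gives $\Gamma(cw)\subseteq E_j(c;w)$ for $c\in D^j$ and $w\in V^{r-j}$. The case $j=r$ and \eqref{eq:true1} give $\widehat C\subseteq\widehat C_{G^\infty}$.
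\end{proof}

As with the standard algorithm, \eqref{eq:iter} need not terminate in finitely many steps. It is therefore useful that the first part of the proof does not require maximality.

\begin{corollary}
If $G$ is a family of convex sets with $G\subseteq\Psi(G)$, then $\Ext(\widehat C_G)$ is an RCIS of $\Sigma_{aug}$ within $S$.
\end{corollary}

Unfolding \eqref{eq:rec} gives an upper bound for Problem~\ref{prob:2}.

\begin{corollary}\label{cor:upper}
The set $C_{max}$ has a $(k,N)$-description with $k=\max\{n,m,l\}$ and $N\le2\tau+p+2q\,v^r\tilde v^{\,q-1}$.
\end{corollary}
\begin{proof}
The conditions on $u_{1:\tau}$, $d_{1:p}$ and $\widehat x_0,\dots,\widehat x_{\tau-1}$ take $2\tau+p$ constraints. Formula \eqref{eq:rec} nests $q$ operators $T$, $q-1$ operators $R$ and $r$ intersections over $V$, and ends in a set $G^\infty_w$. Each $T$ contributes a constraint in $X_\tau$. Each $R$ contributes a new variable constrained to $U$ and, by convexity, one branch per vertex of $W$. Thus there are at most $v^r\tilde v^{\,q-1}$ branches, each carrying $2q$ constraints.
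\end{proof}

\section{Lower Bound for Systems with Long Preview}\label{sec:lower}

The description in the previous section grows linearly with $\tau$ but exponentially with $q$. In this section we show that the exponential growth cannot be removed. We construct one system whose maximal RCIS has, among its affine slices, all the covering polytopes
\[
P(\I,\theta)=\{z\in[0,1]^r\mid w^\top z\ge\theta\ \ \forall w\in\I\},
\]
where $\I\subseteq\{0,\dots,v-1\}^r$ and $\theta>0$. These polytopes are too numerous for all of them to have short descriptions.

\subsection{A System That Realizes All Covering Polytopes}

The construction has two parts. An unstable subsystem with just enough control authority forces the input to copy the newest previewed disturbance. It is a planar version of the borderline case of \cite[Example 2]{value}. The copied letters then drive a switched linear system, which checks them against a list stored in the digits of the initial state. Storing data in digits is a familiar idea from analog computation \cite{siegelmann}.

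Fix $v\ge2$ and let $\lambda=v+2$. For $a\in\{0,\dots,v-1\}$, let $\delta_a=(a,a^2)$. These points are the $v$ vertices of $D=\conv\{\delta_0,\dots,\delta_{v-1}\}$, and $\delta_0=0$. Define $4\times4$ matrices $M_a$ by
\[
M_a\zeta=
\begin{cases}
(\zeta_1,\ \zeta_2/\lambda,\ \zeta_3,\ \lambda\zeta_4),&a=0,\\
(\zeta_1,\ \zeta_2/\lambda,\ \zeta_3+a\zeta_2,\ \zeta_4-\zeta_1),&a\ne0.
\end{cases}
\]
Let $y=(Z,h)\in\R^{11}$ consist of a symmetric $4\times4$ matrix and a scalar. For $g\in\R$, define the linear maps
\begin{align*}
f_a(y,g)&=\lambda^{-2}(M_aZM_a^\top,\ h+ag),\\
\psi(y)&=h+Z_{33}-2Z_{34}+Z_{44}.
\end{align*}
The absolute row sums of $M_a$ are at most $\lambda$, so
\begin{equation}\label{eq:contract}
0\le g\le Z_{12}\ \Longrightarrow\ |f_a(y,g)|\le|y|.
\end{equation}

The system $\Sigma_v$ has state $x=(\varepsilon,\xi,y,\bar y,\bar\mu,\bar g,b)\in\R^{29}$, whose components have dimensions $1,2,11,11,2,1,1$. Its input is
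\[
u=(\mu,g,y')\in U=D\times[0,1]\times[-1,1]^{11},
\]
its previewed disturbance is $d=(d^{(1)},d^{(2)})\in D$, and $\tilde D=\{0\}$. The matrices $A,B,F$ are those of
\begin{equation}\label{eq:plant}
\begin{gathered}
\varepsilon^+=\varepsilon,\qquad \xi^+=2\xi+\mu-d,\qquad y^+=y',\\
(\bar y,\bar\mu,\bar g)^+=(y,\mu,g),\qquad b^+=d^{(1)}-g.
\end{gathered}
\end{equation}
Let $\Lambda$ be the convex hull of the origin and the $v$ polytopes
\[
\Lambda_a=\{(1,\delta_a,y,g,f_a(y,g))\mid |y|\le1,\ 0\le g\le Z_{12}\}.
\]
The safe polytope $X$ is given by
\[
(\varepsilon,\bar\mu,\bar y,\bar g,y)\in\Lambda,\quad \xi\in D,\quad 0\le b\le v,\quad\psi(y)\ge0.
\]
All these data are rational and independent of $\tau$ and $p$.

In a step of \eqref{eq:plant}, $x^+\in X$ implies $\mu\in\varepsilon D$. Suppose that $0<\varepsilon\le1$. Since $\delta_a$ is a vertex of $D$, the points of $\Lambda$ that begin with $(\varepsilon,\varepsilon\delta_a)$ are exactly those of $\varepsilon\Lambda_a$. Thus, when $\mu=\varepsilon\delta_a$, we have $x^+\in X$ if and only if
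\begin{equation}\label{eq:step}
\begin{gathered}
|y|\le\varepsilon,\qquad 0\le g\le\min\{Z_{12},d^{(1)}\},\\
y^+=f_a(y,g),\qquad \xi^+\in D,\qquad\psi(y^+)\ge0.
\end{gathered}
\end{equation}

\begin{proposition}\label{prop:slice}
Consider $\Sigma_v$ with delay $\tau\ge0$ and preview $p=\tau+r+2$, where $r\ge1$. For every $\I\subseteq\{0,\dots,v-1\}^r$ and $\theta>0$, there is an affine map $\varphi$ such that
\[
P(\I,\theta)=\{z\in[0,1]^r\mid\varphi(z)\in C_{max}\}.
\]
\end{proposition}
\begin{proof}
\emph{Step 1: the map $\varphi$.} Let $\varepsilon=2^{1-q}$ and $\kappa=(1+\theta)\lambda^{2r+4}$. Define $\alpha\in[0,1)$ by its base-$\lambda$ digits. They consist of $r+1$ zeros followed by the strings $v\,w^{(i)}\,0^i$ for $i=1,2,\dots$, where $w^{(i)}$ cycles through $\I$. If $\I$ is empty, let $\alpha=0$. The digit $v$ occurs only at the start of a string, and the digit $v+1$ never occurs.

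For $-\tau-1\le t\le0$, set
\begin{align*}
\zeta(t)&=M_0^{\,t}\,(1,\ 1/\lambda,\ v/\lambda,\ r\lambda^\tau+\alpha),\\
y(t)&=\sigma\lambda^{-2t}\big(\kappa\,\zeta(t)\zeta(t)^\top,\ -\theta\big),
\end{align*}
where $\sigma\in(0,1]$ is so small that $|y(t)|\le\varepsilon$ for all these $t$. Given $z\in[0,1]^r$, define $d(t)\in D$ for $-\tau\le t\le q-1$ by
\[
d(t)=\sigma\lambda^{-2t}z_t\,\delta_1\ \text{ if }1\le t\le r,\quad d(t)=0\ \text{ otherwise}.
\]
For $-\tau\le t\le0$, let
\begin{align*}
\xi(t)&=2^t\sum_{i=0}^{q-2}2^{-i-1}d(i)\in D,\\
x(t)&=(\varepsilon,\xi(t),y(t),y(t-1),0,0,0).
\end{align*}
This is a trajectory of \eqref{eq:plant} under the inputs $u(t)=(0,0,y(t+1))\in U$, $t<0$. It lies in $X$, because $y(t)=f_0(y(t-1),0)$, and because $\zeta_4(t)-\zeta_3(t)\ge2/\lambda$ gives $\psi(y(t))\ge0$. Define the affine map
\[
\varphi(z)=\big(x(-\tau),\ (u(t))_{t=-\tau}^{-1},\ (d(t))_{t=-\tau}^{q-1}\big).
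\]
Its predictions are $\widehat x_j=x(j-\tau)$. By Lemma~\ref{lem:delay}, $\varphi(z)\in C_{max}$ if and only if
\[
s_0:=(x(0),d(0),\dots,d(q-1))\in\widehat C.
\]
We now run the delay-free system from $s_0$. At time $t$, the newest previewed disturbance is $d(t+q-1)$.

\emph{Step 2: copying is forced.} Let
\[
\eta(t)=\xi(t)-\sum_{i=0}^{q-2}2^{-i-1}d(t+i).
\]
Then $\eta(0)=0$ and
\begin{equation}\label{eq:eta}
\eta(t+1)=2\eta(t)+\mu(t)-\varepsilon\,d(t+q-1).
\end{equation}
Consider a causal strategy that is safe from $s_0$ for all disturbances. Suppose that it produces $\eta(t_0)=\eta_0\ne0$ for some $t_0\ge1$. This value is determined by the disturbances up to $d(t_0+q-2)$. Let all later disturbances minimize $\eta_0^\top d$ over $D$. Since $\mu(t)\in\varepsilon D$, \eqref{eq:eta} gives $\eta_0^\top\eta(t+1)\ge2\eta_0^\top\eta(t)$ for $t\ge t_0$. This contradicts the boundedness of $X$ and $D$. Hence every safe strategy satisfies
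\begin{equation}\label{eq:copy}
\mu(t)=\varepsilon\,d(t+q-1)\qquad\forall t\ge0.
\end{equation}
Conversely, \eqref{eq:copy} keeps $\eta(t)=0$. It then keeps $\xi(t)\in D$, since $D$ is convex and contains $0$.

\emph{Step 3: vertex disturbances.} Let $d(t+q-1)=\delta_{a_t}$, where $a_0=0$ and $a_1,a_2,\dots$ are arbitrary letters. Suppose that $y(t+1)=f_{a_t}(y(t),g(t))$. Write $g(t)=\sigma\lambda^{-2t}g_t$ and $\zeta(t+1)=M_{a_t}\zeta(t)$. By induction,
\[
y(t)=\sigma\lambda^{-2t}\Big(\kappa\,\zeta(t)\zeta(t)^\top,\ -\theta+\sum_{j=0}^{t-1}a_jg_j\Big).
\]
Here $\zeta_1(t)=1$, $\zeta_2(t)=\lambda^{-t-1}$, and
\[
\zeta_3(t)=(0.v\,a_1\cdots a_{t-1})_\lambda,\quad
\zeta_4(t)\equiv\lambda^{J(t)}\alpha\ \ (\mathrm{mod}\ 1),
\]
where $J(t)$ counts the zeros among $a_0,\dots,a_{t-1}$. The bound $g(t)\le Z_{12}(t)$ becomes $g_t\le\kappa\lambda^{-t-1}$. For $1\le t\le r$, the bound $g(t)\le d^{(1)}(t)$ becomes $g_t\le z_t$. The constraint $\psi(y(t))\ge0$ becomes
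\begin{equation}\label{eq:check}
\sum_{j=0}^{t-1}a_jg_j+\kappa\big(\zeta_4(t)-\zeta_3(t)\big)^2\ge\theta.
\end{equation}

\emph{Step 4: $z\in P(\I,\theta)$ implies $s_0\in\widehat C$.} By Proposition~\ref{prop:basic}(ii), only vertex disturbances need to be considered. Use \eqref{eq:copy} and $y'=f_{a_t}(y(t),g(t))$, with $g_t=z_t$ for $1\le t\le r$ and $g_t=0$ otherwise. The bounds on $g$ hold because $\kappa\lambda^{-r-1}\ge1$. By \eqref{eq:contract}, $|y(t)|\le\varepsilon$, and the inputs lie in $U$. In view of \eqref{eq:step} and Step 2, only \eqref{eq:check} remains.

If $|\zeta_4(t)-\zeta_3(t)|\ge\lambda^{-r-2}$, then \eqref{eq:check} holds by the choice of $\kappa$. Suppose otherwise, and let $\beta$ be the fractional part of $\lambda^{J(t)}\alpha$. Both $\beta$ and $\zeta_3(t)$ have digits in $\{0,\dots,v\}$, so they lie in $[0,v/(v+1)]$. Their difference is thus at distance at least $1/(v+1)$ from every nonzero integer, which forces $\zeta_4(t)=\beta$.

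If the digits of $\beta$ and $\zeta_3(t)$ first differ in position $i$, then $|\beta-\zeta_3(t)|\ge\lambda^{-i}/(v+1)>\lambda^{-i-1}$. Hence their first $r+1$ digits agree. In particular, digit $J(t)+1$ of $\alpha$ is $v$, so $t\ge J(t)\ge r+1$. The next $r$ digits show that $a_{1:r}\in\I$. The sum in \eqref{eq:check} then equals $a_{1:r}^\top z\ge\theta$.

\emph{Step 5: $s_0\in\widehat C$ implies $z\in P(\I,\theta)$.} Fix a safe strategy. By \eqref{eq:copy} and \eqref{eq:step}, Step 3 applies to it. Let $w\in\I$, and pick one of the strings $v\,w\,0^i$ in $\alpha$. Say it starts at digit $J+1$, so that $J\ge r+1$. Choose $a_{1:r}=w$, followed by zeros until the first time $t_1\ge r+1$ with $J(t_1)=J$. Note that $t_1\ge J$.

We have $\zeta_4(t_1)\ge0$, because $\zeta_4(0)\ge r$ and at most $r$ subtractions have occurred. Continue with $\lfloor\zeta_4(t_1)\rfloor$ letters equal to $1$, ending at time $t_2$. Then $\zeta_4(t_2)$ is the fractional part of $\lambda^J\alpha$, which is within $\lambda^{-i}$ of $(0.v\,w)_\lambda$. Since $\sum_{j\ge t_1}\lambda^{-j-1}\le\lambda^{-J}$, the value $\zeta_3(t_2)$ is within $\lambda^{-J}$ of the same number. For the same reason, the letters after $w$ add at most $\kappa\lambda^{-J}$ to the sum in \eqref{eq:check}. At time $t_2$ we obtain
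\[
\theta\le w^\top z+\kappa\lambda^{-J}+\kappa(\lambda^{-i}+\lambda^{-J})^2.
\]
Along the strings containing $w$, both $i$ and $J$ tend to infinity. Hence $w^\top z\ge\theta$.
\end{proof}

\subsection{Counting Descriptions}

Counting arguments for lifts of polytopes originate with Rothvo\ss{} \cite{rothvoss}. We follow the geometric version of Averkov, Kaibel and Weltge \cite{akw}, which treats linear and semidefinite constraints. Other obstructions to lifts with small factors appear in \cite{saunderson}. Since our sets $K_i$ are arbitrary, they must be encoded along with the affine maps. We use John's theorem \cite[Ch.~V]{barvinok}: a compact convex set with nonempty interior in $\R^j$ has an invertible affine image $Q$ with $\Ball\subseteq Q\subseteq j\Ball$.

\begin{lemma}\label{lem:count}
Let $v\ge2$, $k\ge1$ and $N>r\ge1$. If every $P(\I,\theta)$ has a $(k,N)$-description, then $(kNv)^{6k+4}\ge v^r$.
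\end{lemma}
\begin{proof}
\emph{Step 1: a separated family.} On $\{0,\dots,v-1\}^r$, the pair $(\sum_tw_t,\sum_tw_t^2)$ takes at most $r^2v^3$ values. Hence it has a constant value $(m_1,m_2)$ on some set $\Omega$ of $M\ge v^r/(r^2v^3)$ words. Let
\[
\theta=m_1-(m_2-1)/v>0,\qquad z^w=\mathbf 1-w/v.
\]
For distinct $w,w'\in\Omega$, the integer $w^\top w'$ is less than $m_2$, so $w'^\top z^w\ge\theta$. On the other hand, $w^\top z^w=\theta-1/v$ and $m_1<rv$. Thus, for $\I\subseteq\Omega$ and $w\in\Omega$,
\begin{equation}\label{eq:sep}
\begin{aligned}
w\notin\I&\ \Rightarrow\ z^w\in P(\I,\theta),\\
w\in\I&\ \Rightarrow\ |z-z^w|>1/(rv^2)\quad\forall z\in P(\I,\theta).
\end{aligned}
\end{equation}

\emph{Step 2: normalization.} Let $\nu=kN$. Fix $\I\subsetneq\Omega$ and a description \eqref{eq:desc} of $P(\I,\theta)$. For each $w\in\Omega\setminus\I$, choose a feasible point $(z^w,y^w)$. Restrict the variables to the affine hull of these points, and replace each $K_i$ by the convex hull of their images under $L_i$. The feasible set can only shrink. It still contains the chosen points, so it has nonempty interior in their affine hull.

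A direction in this hull along which all $L_i$ are constant has zero $z$-component, since $P(\I,\theta)$ is bounded. Factor out these directions. The feasible set becomes a full-dimensional polytope $Q$ in a space of dimension $j\le\nu$. By John's theorem, we may assume $\Ball\subseteq Q\subseteq\nu\Ball$; this is trivial if $j=0$. The variable $z$ is now an affine function $\pi(y)=c+Hy$, with
\[
\{z^w\mid w\in\Omega\setminus\I\}\subseteq\pi(Q)\subseteq P(\I,\theta).
\]
As $\pi(\Ball)\subseteq[0,1]^r$, we have $|c|\le1$, and the rows of $H$ have norm at most $1$.

Let the rows of $O_i$ be an orthonormal basis of the row space of the linear part of $L_i$ in these coordinates. There are at most $k$ rows. Since $O_iy$ determines $L_i(y)$,
\begin{equation}\label{eq:normal}
Q=\{y\mid O_iy\in O_iQ\ \forall i\},\quad\Ball\subseteq O_iQ\subseteq\nu\Ball.
\end{equation}

\emph{Step 3: encoding.} Let $\rho=1/(4\nu^3rv^2)$. The code of $\I$ lists $j$, the number of rows of each $O_i$, and all entries of $c$, $H$ and the $O_i$, rounded down to multiples of $\rho$. For each $i$, it also records which half-open grid cubes of side $\rho$ meet $O_iQ$.

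Suppose that $\I$ and $\I'$ have the same code, and put $\gamma=\nu\rho$. Then $|c-c'|$, $\|O_i-O_i'\|$ and the row norms of $H-H'$ are at most $\gamma$. Also, $O_iQ\subseteq O_i'Q'+\gamma\Ball$. For $y\in Q$, it follows that
\[
O_i'y\in O_i'Q'+(\nu+1)\gamma\Ball\subseteq\big(1+(\nu+1)\gamma\big)O_i'Q'.
\]
By \eqref{eq:normal}, $y'=y/(1+(\nu+1)\gamma)$ belongs to $Q'$, and
\begin{align*}
|\pi(y)-\pi'(y')|&\le\gamma+\nu\gamma+\nu(\nu+1)\gamma\\
&=(\nu+1)^2\gamma\le1/(rv^2).
\end{align*}
By \eqref{eq:sep}, every $w\in\Omega\setminus\I$ lies outside $\I'$. By symmetry, $\I=\I'$.

\emph{Step 4: counting.} Let $\Delta=9\nu^4rv^2$. A code contains at most $N+1+r(\nu+1)+\nu^2\le3\nu^2\le\sqrt\Delta$ numbers, each with at most $\Delta$ possible values. It also contains $N$ subsets of grids with at most $\Delta^k$ cubes each. Since $\log_2\Delta\le\sqrt\Delta$, there are at most $2^{\Delta+\nu\Delta^k}$ codes. The $2^M-1$ proper subsets of $\Omega$ have distinct codes, so $M\le\Delta+\nu\Delta^k\le2\nu\Delta^k$. Using $r\le\nu$ and $\nu,v\ge2$, we conclude that
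\[
v^r\le2r^2v^3\nu\,\Delta^k\le(\nu v)^4(\nu v)^{6k}.\qedhere
\]
\end{proof}

We can now answer Problem~\ref{prob:2}.

\begin{theorem}\label{thm:lower}
Let $v\ge2$, and consider the fixed system $\Sigma_v$, which has $n=29$, $m=14$, $l=2$ and no non-measurable disturbance. For all $\tau\ge0$, $p\ge\tau+3$ and $k\ge1$, every $(k,N)$-description of $C_{max}$ satisfies
\[
N\ \ge\ \frac{v^{(p-\tau-2)/(6k+4)}}{kv}-(p-\tau).
\]
\end{theorem}
\begin{proof}
Substitute the map $\varphi$ of Proposition~\ref{prop:slice} into the description. Add the $r$ constraints $z_t\in[0,1]$ and two trivial constraints. This gives a $(k,N+q)$-description of each $P(\I,\theta)$. By Lemma~\ref{lem:count}, $k(N+q)v\ge v^{r/(6k+4)}$.
\end{proof}

Combining this bound with Corollary~\ref{cor:upper}, in which $\tilde v=1$, gives the following.

\begin{corollary}
Fix $v\ge2$ and $\tau$, and let $q\to\infty$ for $\Sigma_v$. For each fixed $k\ge29$, the least $N$ for which $C_{max}$ has a $(k,N)$-description is $v^{\Theta(q)}$. If $N$ is bounded by a polynomial in $q$, then $k=\Omega(q/\log q)$.
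\end{corollary}

Thus a description with polynomially many constraints must use sets whose dimension is within a logarithmic factor of that of the augmented system.

\section{Examples}\label{sec:example}

\subsection{Failure of the Single-Set Formula}

For $q=1$ and $q=2$, Theorem~\ref{thm:main} gives the sections of $\widehat C$ as $T_{d_1}G$ and $T_{d_1}R\,T_{d_2}G$, with one terminal set $G$. It is natural to expect
\begin{equation}\label{eq:single}
\widehat C(d_{1:3})=T_{d_1}R\,T_{d_2}R\,T_{d_3}G
\end{equation}
for $q=3$. We show that this can fail for every $G\subseteq\R^n$. Take $\tau=0$, $p=3$, $U=D=[-1,1]$, $X=[-3,3]\times[-1,1]^3$ and
\[
x^+=(2x_1+u-4d,\ 0,\ x_2,\ x_3+u).
\]
Start from $x=(0,\beta,0,0)$ with $d_{1:3}=0$. The quantity $\eta=x_1-2d_1-d_2$ satisfies $\eta^+=2\eta+u-d_3$. As in Step 2 of Proposition~\ref{prop:slice}, safety forces $u(t)=d(t+2)$. This strategy is safe if $\beta=0$. It is unsafe otherwise, because $x_4(2)=\beta+d(3)$.

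Suppose that \eqref{eq:single} holds. For $\beta=0$, there are then inputs $u(0),u(1)\in U$ with $x(1),x(2)\in X$ and $Ax(2)\in G$. Apply the same inputs with $\beta\in\{-1,1\}$ chosen so that $\beta u(1)\le0$. The states $x(0),x(1),x(2)$ remain in $X$. Only the fourth entry of $x(2)$ changes, so $Ax(2)$ is unchanged. Hence \eqref{eq:single} accepts a state outside $\widehat C$, a contradiction.

\subsection{Vehicle Lane Keeping Control}

The lane keeping model in \cite{lyo} has $n=4$, one input with delay $\tau=10$, and a scalar previewed disturbance, so $v=2$. The reduction given there applies for $p\le10$. For $p=12$, Theorem~\ref{thm:main} replaces an iteration in $\R^{26}$ by an iteration on one subset of $\R^4$. For $p=15$, it replaces an iteration in $\R^{29}$ by one on eight subsets of $\R^4$. These figures count sets and dimensions only. Running times also depend on the numbers of facets and iterations, and we have not measured them.

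\section{Conclusions}

This paper extends the exact reduction of \cite{lyo} to every preview time. Under bounded polytopic constraints, iterations in $\R^n$ always suffice, and a single set is enough up to two steps beyond the delay. For longer preview, the number of bounded-dimensional convex constraints must grow exponentially with $p-\tau$ in the worst case. The constants in the upper and lower exponents do not match, and the smallest state dimension that forces exponential growth remains open. The lower bound concerns exact descriptions and uses states with no spare control authority, so it does not exclude small approximate descriptions.

\end{document}
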